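# Federated Learning with an Unplanned Floating Aggregation Point: The Price of Not Knowing the Network Is log log m

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative edge-assisted federated learning (`CE-FL`), the aggregation point floats among $m$ edge servers according to a plan that is optimized in advance. We ask how many global rounds are lost when there is no plan, and each node acts only on the messages it has received. We determine the answer, including its leading constant. We first develop `SIFT-FL`, a randomized protocol in which servers create competing global models and then thin them out. It works on every time-varying network, for any number of devices and any rule specifying which sets of updates may be aggregated. In expectation, it completes at least a $1/(\lceil\log_2\log_2 m\rceil+9)$ fraction of the rounds of the best plan. We then show that no protocol improves on the factor $(1-o(1))\log_2\log_2 m$, even if the links are fixed, symmetric and known. We finally show, by a topological argument, that the optimal factor without randomization is exactly $m$. Both lower bounds hold for ordinary mini-batch aggregation with a sufficiently large batch.

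## I. Introduction

Federated learning (FedL) proceeds in global rounds. In each round, several devices compute updates from a common model, and a server combines them. At the network edge there are many possible servers, and the best one changes as users move and links become congested.

Ganguly et al. [1] built `CE-FL` around this observation. Their network consists of user equipments (UEs), base stations (BSs) and data centers (DCs). Data offloading lets the work of a round be placed wherever there is capacity, and a *floating aggregation point* lets a different DC close each round. These decisions are computed by an optimization solver whose input includes the link rates of all future rounds.

### A. Motivations and Challenges

Such a forecast is rarely available. This leads to the following question.

> *If nobody plans where the aggregation point floats, how many global rounds can still be completed, compared with the best plan?*

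The obvious approach is to let any DC aggregate as soon as it holds enough updates. It faces three challenges.

- **(C1)** Different DCs receive different updates, and so create different global models. The work of the next round is then split among these models, and none of them may receive enough.
- **(C2)** The DCs cannot wait to agree on one model. The best plan may keep advancing in a part of the network that most DCs cannot reach.
- **(C3)** A UE that has received several models cannot tell which of them its peers have received. It does not even know which UEs will be its peers in the current round.

`SIFT-FL` addresses (C2) by never waiting, and (C3) by giving the models common random tickets. For (C1), it lets a DC notice that a round *could* have been completed, and uses each missed round to thin out the competing models.

### B. Related Work

**Choosing the Aggregator.** The solver of [1] seeks a stationary point of a planning problem with known network parameters. Nguyen et al. [2] elect a "flying master" in each round by gossip or proof of work, and compare it experimentally with the best choice. Marfoq et al. [3] optimize the number of rounds per unit time for known delays. Fragile SGD [4] has nearly optimal time complexity under symmetric delays, provided its fixed pivot is selected using the computation and communication times. Its authors suggest that this knowledge is the price of optimality [4, Sec. 5.3]. We know of no earlier worst-case guarantee against the best floating plan on an unknown network.

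**Competitive Distributed Algorithms.** Comparing a distributed protocol with one tailored to the schedule was proposed in [5]. Our measure is an instance of the competitive throughput of Aspnes and Waarts [6]. We describe the network by Lamport's causal order [7], as in graph models of parallel optimization [8].

**Sifting.** Alistarh and Aspnes [9] introduced sifting for shared-memory test-and-set. Aspnes [10] adapted it to consensus by attaching random choices to the competing values. We borrow these ideas and their recursion $n\mapsto2\sqrt n$, together with the longest-chain rule [11]. Their analysis uses the total order of operations on an atomic register. Our DCs may have disjoint views, so the number of competitors need not fall at all. Our new step is to show that it falls unless a round is likely to be completed. In shared memory, $\log\log n$ was later improved to $\log^* n$ [12]. We show that no such improvement exists here.

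**Topological Lower Bounds.** Our deterministic bound is in the spirit of the impossibility proofs for set agreement [13]–[15], and uses staggered grids as in dimension theory [16]. Beyond forcing disagreement, it must spread almost all the work evenly over the models while keeping a fast plan available.

### C. Outline and Summary of Contributions

- We develop `SIFT-FL` and show that it loses a factor of at most $\lceil\log_2\log_2m\rceil+9$, regardless of the number of UEs (Theorem 1). This gives a convergence bound under concept drift (Corollary 1).
- We prove a lower bound with the same leading constant (Theorem 2). When a round needs any $B$ updates, the optimal factor is $(1+o(1))\min\{B,\log_2\log_2m\}$.
- We show that the optimal deterministic factor is $\Theta(\min\{B,m\})$, and exactly $m$ when $B\ge2m^2$ (Theorem 3). Randomization thus gives a doubly exponential improvement.

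Sec. II describes the model. Sec. III presents the protocol and its guarantees, Sec. IV gives the lower bounds, and Sec. V concludes. All proofs are in the appendices.

## II. System Model

We describe the network (Sec. II-A), the training process (Sec. II-B), and the comparison between planned and unplanned aggregation (Sec. II-C).

### A. Network Traces

The network has $m\ge2$ DCs, numbered $1,\dots,m$, and any number of UEs and BSs.

**Definition 1 (Trace).** A *trace* is a finite set of events, labelled by node and time, with a strict partial order $\prec$. Here $e\prec e'$ means that whatever is known at the end of $e$ can be delivered before $e'$ starts. An initial event $z_0$ precedes all others. The other events are of two kinds:

- At a *slot*, a UE or a DC computes one local update from one global model.
- At a *DC event*, a DC processes its messages. The DC events of each DC are totally ordered.

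This covers asymmetric and time-varying delays, mobility, stragglers and outages. For a set $D$ of events, $e\prec D$ means that $e\prec a$ for every $a\in D$, and $D\prec e$ is defined likewise.

### B. Global Rounds

An *aggregation rule* $\mathcal Q$ is a family of nonempty sets of slots, called *quorums*, which DCs can recognize from their labels. Under the *batch rule* $\mathcal Q_B$, any $B$ slots form a quorum. This suits data that have been mixed by offloading. For non-i.i.d. data, $\mathcal Q$ may instead require that every region or class be represented.

The initial model is created at $z_0$ and has *height* $0$. A slot may work on any model created at a preceding event. A DC event $z$ may aggregate a quorum $D\prec z$ if all slots of $D$ worked on the same model. If that model has height $h$, the result has height $h+1$. Aggregating the same quorum twice gives the same model.

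The height of a model is thus the number of complete global rounds behind it. The local update itself is arbitrary. It may be one stochastic gradient or a sequence of FedProx steps as in [1].

### C. Planned and Unplanned Aggregation

A *plan* with $K$ rounds is a sequence of quorums $D_t$ and DC events $z_t$ such that

$$z_0\prec D_1\prec z_1\prec D_2\prec\cdots\prec D_K\prec z_K. \tag{1}$$

Let $\mathrm{OPT}$ be the largest such $K$. It is exactly the greatest height attainable by a planner who knows the trace and chooses the aggregators, participants and routes.

In a *protocol*, the decision at an event $e$ depends only on shared random bits and on the *view* of $e$, which is the labelled partial order of the events $e'\preceq e$. A *deterministic* protocol uses no random bits. The trace is fixed independently of the bits. Let $H$ be the greatest height that the protocol creates.

**Definition 2 (Competitive Ratio).** A protocol is *$\rho$-competitive* if there is a constant $c$ such that $\mathbb E[H]\ge \mathrm{OPT}/\rho-c$ on every trace.

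**Remark 1.** The model retains the delay aspect of the planning problem in [1]. It does not charge for energy or for contention among concurrent messages, so nodes may forward all reports and models they hold. This is an idealization in Theorem 1, whereas it strengthens the lower bounds.

## III. Unplanned Floating Aggregation through `SIFT-FL`

### A. `SIFT-FL` Overview

DCs issue *announcements*. An announcement has a *level* $(h,j)$ and *endorses* one model of height $h$. The index $j$ counts missed rounds at that height. Levels are ordered lexicographically, and $z_0$ announces the initial model at level $(0,0)$. We identify an announcement with the event that makes it.

The *arrival level* of an event $e$ is the largest level announced at an event preceding $e$. Let $A(e)$ be the set of preceding announcements of that level, and let $V(e)$ be the set of models they endorse.

Models are named by their height and creator, and different names are treated as different models. Each possible name $y$ of height $h$ has *tickets* $U_{h,j}(y)$ for $j\ge0$. All tickets are independent and uniform on $[0,1]$. We set

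$$J=\lceil\log_2\log_2m\rceil,\qquad p_j=\begin{cases}2^{-1-2^{J-j-1}},& j<J,\\ 1/2,& j\ge J.\end{cases} \tag{2}$$

> **Algorithm 1: `SIFT-FL` at an event $e$ with arrival level $(h,j)$**
>
> 1. Let $y$ be the model in $V(e)$ with the smallest ticket $U_{h,j}(y)$.
> 2. *(Work.)* If $e$ is a slot, compute an update from $y$. Report it with the name of $y$ and the set $A(e)$, and stop.
> 3. *(Aggregate.)* If all slots of some quorum $D\prec e$ worked on one model of height $h$, aggregate the first such quorum in a fixed order. Announce the new model at level $(h+1,0)$, and stop.
> 4. *(Sift.)* If $\pi\prec D\prec e$ for some $\pi\in A(e)$ and some quorum $D$, call the first such $\pi$, by DC index, the *parent*. Announce at level $(h,j+1)$. Endorse $y$ if $U_{h,j}(y)\le p_j$, and endorse the parent's model otherwise.

Each DC announces at most once per level. Hence there are at most $m$ models of each height, and $A(e)$ can be encoded by its level and $m$ bits. A DC tests line 4 by checking whether the reports of a quorum list a common announcement from $A(e)$. The only network parameter used is $m$.

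### B. Number of Global Rounds

We next compare `SIFT-FL` with the best plan (proof in Appendix B).

**Theorem 1 (Guarantee of `SIFT-FL`).** *For every aggregation rule and every trace,*

$$\mathbb E[H]\ \ge\ \frac{\mathrm{OPT}}{\lceil\log_2\log_2m\rceil+9}. \tag{3}$$

*Moreover, $T=\lfloor \mathrm{OPT}/(J+13)\rfloor$ satisfies $\Pr(H<T)\le e^{-T/4}$.*

The two branches of line 4 explain the result. A DC that sees many models probably sees a small ticket, and few models have small tickets. A DC that sees few models usually keeps its parent's model. If many different models are kept in this way, then one of them is likely to have the best ticket in its DC's view. In that case an entire quorum has worked on it, and a round is complete. Each missed round therefore either reduces the number of competitors to roughly its square root or is likely to end the competition.

The factor in (3) is at most $13$ for up to $65{,}536$ DCs.

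### C. ML Convergence

`SIFT-FL` never inspects the numerical values of the updates, so discarding models introduces no selection bias. To illustrate, let $F_u$ be the global loss at wall-clock time $u\in[0,\tau]$.

**Assumption 1 (Smoothness and Drift).** Each $F_u$ is $L$-smooth and bounded below by $F^\star$. Also, $|F_u(\mathbf x)-F_v(\mathbf x)|\le\Delta|u-v|$ for all $\mathbf x,u,v$.

**Assumption 2 (Sampling).** A slot at time $u$ uses a fresh sample, independent of the tickets, to return an unbiased gradient of $F_u$ with variance at most $\sigma^2$.

Under the rule $\mathcal Q_B$, let an aggregation subtract $1/L$ times the mean of its $B$ gradients from the model. We obtain the following bound (proof in Appendix C).

**Corollary 1 (Convergence of `SIFT-FL`).** *Suppose that Assumptions 1 and 2 hold and $T=\lfloor\mathrm{OPT}/(J+13)\rfloor\ge1$. With probability at least $1-e^{-T/4}$ over the tickets, a model of height $T$ is created. The ancestors $\mathbf x^{(t)}$ of the first such model, created at times $u_t$, satisfy*

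$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big\|\nabla F_{u_t}(\mathbf x^{(t)})\big\|^2\le\frac{2L\big(F_0(\mathbf x^{(0)})-F^\star\big)+10L\Delta\tau}{T}+\frac{\sigma^2}{B}, \tag{4}$$

*where the expectation is over the samples.*

The same argument gives (4) for the best plan with $\mathrm{OPT}$ in place of $T$. The absence of a plan thus multiplies the initialization and drift terms of the bound by $O(\log\log m)$, and leaves the noise term unchanged.

**Remark 2.** Every fixed pivot defines a plan. Treating all $n$ workers of [4] as DCs, knowledge of the best pivot is therefore worth at most a factor $O(\log\log n)$ in completed rounds, provided messages may be sent in parallel. The lower-bound model of [4] allows this.

## IV. Limits of Unplanned Floating Aggregation

### A. Randomized Protocols

The loss in Theorem 1 is unavoidable even when the only unknown is which UEs are available to compute (proof in Appendix D).

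**Theorem 2 (Randomized Lower Bound).** *Let $k\ge1$ be an integer, $B\ge k+1$, and $m\ge(8k^5)^{2^k}$. There is a network with $m$ DCs, whose links are permanent, undirected and of unit delay, with the following property. Under $\mathcal Q_B$, no protocol is $\rho$-competitive with $\rho<k$, even if it is designed for this network.*

The condition on $m$ permits $k=\log_2\log_2m-O(\log\log\log\log m)$. In the construction, every UE of a quorum hears from many DCs, and only one of these DCs is common to the whole quorum. The decoy DCs must have equally convincing histories, and the protocol must be prevented from guessing correctly in any of them. As a result, hiding one more round roughly squares the number of DCs.

### B. Deterministic Protocols

Without randomization, a fixed priority order among the DCs is optimal for large batches (proof in Appendix E).

**Theorem 3 (Deterministic Ratio).**

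*(i) There is a deterministic $m$-competitive protocol for every rule, and a deterministic $B$-competitive protocol for $\mathcal Q_B$.*

*(ii) Under $\mathcal Q_B$, every deterministic $\rho$-competitive protocol has $\rho\ge\min\{m,B\}/8$. If $B\ge2m^2$, then $\rho\ge m$.*

Together, Theorems 1, 2 and 3(i) show that the optimal randomized ratio under $\mathcal Q_B$ is

$$(1+o(1))\min\{B,\ \log_2\log_2m\}\qquad\text{as }\min\{B,m\}\to\infty .$$

## V. Conclusion and Future Work

We determined how many global rounds a plan for the floating aggregation point is worth. For large batches, the factor is $(1+o(1))\log_2\log_2m$ against randomized protocols and exactly $m$ against deterministic ones. These are worst-case results, and the networks in Theorem 2 are very large.

Three questions remain open. The randomized bounds differ by an additive $O(\log\log\log\log m)$. Our model does not charge for the energy spent on discarded models. Finally, Theorem 1 does not cover networks whose behavior reacts to the tickets.

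## Appendix A: One Step of Sifting

**Proposition 1.** *Let $C$ be a finite set whose elements have independent uniform tickets, and let $0<p<1$. Fix finitely many pairs $(V_i,y_i)$ with $y_i\in V_i\subseteq C$.*

*Call pair $i$ lucky if $y_i$ has the smallest ticket in $V_i$. The output of pair $i$ is the element of $V_i$ with the smallest ticket if that ticket is at most $p$, and is $y_i$ otherwise. Let $C'$ be the set of outputs, and let $\Lambda$ be the event that some pair is lucky. Then*

$$\mathbb E\big[|C'|\,\mathbf 1_{\Lambda^c}\big]\le p|C|+\frac{1-p}{p}\Pr(\Lambda). \tag{5}$$

*Proof.* Call $y$ *stranded* if $y=y_i$ for a pair in which all tickets of $V_i$ exceed $p$. Every output is either stranded or has a ticket at most $p$. The expected number of elements of the latter kind is $p|C|$.

Fix $y\in C$. Let $G_y$ be the set of ticket vectors on $C\setminus\{y\}$ for which some value of $y$'s ticket makes $y$ stranded and leaves no pair lucky. Any such value exceeds $p$, so

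$$\Pr(y\text{ is stranded},\ \Lambda^c)\le(1-p)\Pr(G_y).$$

Now suppose that the other tickets lie in $G_y$ and that $y$'s ticket is at most $p$. The pair that stranded $y$ becomes lucky. No pair with $y_i\ne y$ becomes lucky, because lowering $y$'s ticket cannot make another element the minimum.

Let $\Lambda_y$ be the event that a lucky pair exists and all lucky pairs have $y_i=y$. We have shown that $\Pr(\Lambda_y)\ge p\Pr(G_y)$. The events $\Lambda_y$ are disjoint subsets of $\Lambda$, so summing over $y$ gives (5). ∎

## Appendix B: Proof of Theorem 1

Fix a plan (1) with $K=\mathrm{OPT}\ge1$. Let $\lambda(z)$ be the largest level announced at an event $e\preceq z$. We call its first coordinate the height of $z$.

**Levels rise along the plan.** We claim that $\lambda(z_t)>\lambda(z_{t-1})$. This is clear if the arrival level of $z_t$ exceeds $\lambda(z_{t-1})$. Otherwise the two are equal, and some $\pi\in A(z_t)$ satisfies $\pi\preceq z_{t-1}\prec D_t\prec z_t$. Then $z_t$ announces a higher level in line 3 or line 4. Also, $z_1$ has height at least $1$, because there is only one model of height $0$.

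For $h\ge1$, let $t_h$ be the first $t$ for which $z_t$ has height at least $h$, with $t_h=K+1$ if there is none. Put $S_h=t_{h+1}-t_h$, so that

$$K=\sum_{h\ge1}S_h. \tag{6}$$

By induction along $\prec$, the tickets of heights below $h$ determine which events have arrival level below $(h,0)$, and what those events do. They therefore determine all announcements of level $(h,0)$, and hence $t_h$.

Condition on these tickets. Fix an integer $q\ge J$ with $t_h+q\le K$, and put $z^*=z_{t_h+q}$. Then $S_h>q$ exactly when $z^*$ has height $h$.

**An auxiliary run.** Run the protocol with the same tickets, but disable line 3 at height $h$. The locations, levels and parents of the height-$h$ announcements then do not depend on the height-$h$ tickets. Only their endorsements do. Levels still rise along the plan, so $\lambda(z^*)\ge(h,q)$ in this run.

For $0\le j\le q$, let $C_j$ be the set of models endorsed by announcements $z\preceq z^*$ of level $(h,j)$. Following parents shows that every $C_j$ is nonempty. Also, $|C_0|\le m$.

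Call an announcement $z$ of level $(h,j+1)$ *lucky* if its parent's model has the smallest ticket $U_{h,j}$ in $V(z)$. Let $\pi$ be the parent and $\pi\prec D\prec z$. Every slot $a\in D$ has arrival level $(h,j)$ and satisfies $\pi\in A(a)\subseteq A(z)$. So if $z$ is lucky, all of $D$ worked on $\pi$'s model, and the condition of line 3 holds at $z$.

Let $\mathcal E_j$ be the event that no announcement $z\preceq z^*$ of level $(h,1),\dots,(h,j)$ is lucky. If $z^*$ has height $h$ in the true run, then no event $e\preceq z^*$ aggregated at height $h$. The two runs then coincide on these events, and none of them is lucky. Hence

$$\Pr(S_h>q)\le\Pr(\mathcal E_q). \tag{7}$$

**The recursion.** Put $f_j=\Pr(\mathcal E_j)$ and $\mu_j=\mathbb E[|C_j|\mathbf 1_{\mathcal E_j}]$. Since $C_j$ is nonempty, $f_j\le\mu_j$.

The tickets $U_{h,i}$ with $i<j$ determine $\mathcal E_j$ and $C_j$. They also determine $V(z)$ and the parent's model for every announcement $z\preceq z^*$ of level $(h,j+1)$. Applying Proposition 1 to these pairs, with the fresh tickets $U_{h,j}$, gives

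$$\mu_{j+1}\le p_j\mu_j+\frac{1-p_j}{p_j}\,(f_j-f_{j+1}).$$

Let $w_j=\mu_j+f_j$. Since $p_j\le1/2$, it follows that

$$w_{j+1}\le p_j\mu_j+\frac{1-p_j}{p_j}f_j. \tag{8}$$

For $j\le J$ put $\alpha_j=4\cdot2^{2^{J-j}}$. For $j<J$ we have $p_j=\alpha_j^{-1/2}$ and $\alpha_{j+1}=2\sqrt{\alpha_j}$. Since $w_0\le m+1\le\alpha_0$, induction using (8) gives $w_j\le\alpha_j$. In particular, $w_J\le8$.

For $j\ge J$, (8) gives $w_{j+1}\le\mu_j/2+f_j\le\frac34w_j$. Therefore

$$f_q\le w_q/2\le4\,(3/4)^{q-J}.$$

Note that $4(3/4)^5<1$, and that $S_h>q$ is impossible when $t_h+q>K$. By (7), for every integer $i\ge0$,

$$\Pr\big(S_h>J+5+i\ \big|\ \text{tickets of heights below }h\big)\le(3/4)^i. \tag{9}$$

**Summing over heights.** By (9), the conditional mean of $S_h$ is at most $J+9$. It is zero unless $t_h\le K$, which implies $H\ge h$. Thus (6) gives

$$K\le(J+9)\sum_{h\ge1}\Pr(H\ge h)=(J+9)\,\mathbb E[H].$$

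For the tail bound, let $T\ge1$. The variable $S_h$ is determined by the tickets of heights at most $h$. By (9), $S_1+\dots+S_{T-1}$ is therefore stochastically dominated by $\sum_{h=1}^{T-1}(J+5+G_h)$, where the $G_h$ are independent geometric variables on $\{1,2,\dots\}$ with mean $4$.

If $H<T$, then $S_1+\dots+S_{T-1}=K$. With $M=K-(J+5)T\ge8T$, the Chernoff bound gives

$$\Pr(H<T)\le\Pr\Big(\sum_{h=1}^TG_h>M\Big)=\Pr\big(\mathrm{Bin}(M,\tfrac14)<T\big)\le e^{-M/32}\le e^{-T/4}.\qquad∎$$

## Appendix C: Proof of Corollary 1

By Theorem 1, $H\ge T$ with the stated probability. Condition on such tickets. All quorums and creation times are then fixed, and the samples remain independent. We follow the standard descent argument [17].

The function $G=F_u-F_v$ is $2L$-smooth and satisfies $|G|\le\Delta|u-v|$. Hence

$$\|\nabla G\|^2\le4L\,(G-\inf G)\le8L\Delta|u-v|.$$

The slots that produce $\mathbf x^{(t+1)}$ occur in $[u_t,u_{t+1}]$. Their mean gradient $\mathbf g_t$ therefore satisfies

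$$\mathbb E\big\|\mathbf g_t-\nabla F_{u_t}(\mathbf x^{(t)})\big\|^2\le\sigma^2/B+8L\Delta(u_{t+1}-u_t).$$

Smoothness with step size $1/L$ gives

$$\big\|\nabla F_{u_t}(\mathbf x^{(t)})\big\|^2\le2L\big[F_{u_t}(\mathbf x^{(t)})-F_{u_t}(\mathbf x^{(t+1)})\big]+\big\|\mathbf g_t-\nabla F_{u_t}(\mathbf x^{(t)})\big\|^2 .$$

Replacing $F_{u_t}(\mathbf x^{(t+1)})$ by $F_{u_{t+1}}(\mathbf x^{(t+1)})$ costs at most $2L\Delta(u_{t+1}-u_t)$. Taking expectations and summing over $t$, with $u_0=0$ and $u_T\le\tau$, gives (4). ∎

## Appendix D: Proof of Theorem 2

**Conventions for both lower bounds.** We give the protocol extra power. Every set of $B$ slots that worked on one model defines a model, and any slot preceded by that set may work on it.

The trace consists of *phases*, and every event of a phase precedes every event of the next. Let $H_r$ be the greatest height defined by the first $r$ phases, with $H_0=0$. During phase $r$, call a model *new* if it has height $H_{r-1}+1$. We use two facts:

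- The quorum of any model of height above $H_{r-1}$ contains a slot of phase $r$.
- If no new model is worked on by $B$ slots of phase $r$, then $H_r\le H_{r-1}+1$.

**The network.** Put $g=4k$ and $n_k=1$. For $j=k,\dots,1$, define

$$\ell_j=k^3(k+1)\,n_j,\qquad b_j=1+g(\ell_j-1),\qquad n_{j-1}=b_jn_j.$$

Arrange the DCs in a rooted tree with $n_j$ DCs in tier $j$. Each DC in tier $j\ge1$ has $b_j$ children, and tier $0$ consists of the leaves.

With $\kappa=8k^5$ we have $\kappa n_{j-1}\le(\kappa n_j)^2$. The tree therefore has at most $2n_0\le\kappa^{2^k}\le m$ DCs. Any surplus DCs are linked only to the root.

The tree edges are not links. Instead, each leaf has $B$ UEs linked only to it. For each DC $v$ in tier $j\ge1$, each set $Y$ of $\ell_j$ children of $v$, and each $i\in\{1,\dots,B\}$, there is a UE $(v,Y,i)$. It is linked to $v$ and to the members of $Y$. All links have unit delay, and all nodes relay at all times.

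**A random phase.** Each internal DC $v$, in tier $j$ say, independently receives a uniformly random child $c_v$, called its *center*. Its other children are partitioned uniformly into blocks $P_0,\dots,P_{g-1}$ of size $\ell_j-1$. For each $i$, the UE

$$\big(v,\ \{c_v\}\cup P_{i\bmod g},\ i\big)$$

gets one slot, which we say *belongs* to $v$. Each UE of a leaf also gets one slot, which belongs to that leaf.

Let $\epsilon=1/k$. Slots belonging to tier $j$ start at time $j(2+\epsilon)$ within the phase and last $\epsilon$. Each DC of the tree has a DC event one time unit after its slots end. Phases are separated by more than the diameter of the network.

Consider a slot belonging to a DC $w$ in tier $j'<j$, and a slot at $(v,Y,i)$ in tier $j$. The distance between their UEs is $2(j-j')$ if $w$ lies in the subtree of a member of $Y$, and at least $2(j-j')+2$ otherwise. Since $k\epsilon=1$, the first slot precedes the second exactly in the former case. Slots of the same tier are incomparable.

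Following centers from the root to a leaf, and reversing the path, gives a plan with $k+1$ rounds. Hence $r$ independent phases have $\mathrm{OPT}\ge r(k+1)$.

**Guessing a center is unlikely.** Give each new model a *home* as follows. Take the first current-phase slot of its quorum in a fixed order, and choose the leftmost leaf in the subtree of the DC to which that slot belongs. Leaf slots cannot work on new models. A slot at $(v,Y,i)$ can work on one only if its home lies in the subtree of a member of $Y$.

Call a slot belonging to $v$ a *hit* if it works on a new model whose home lies in the subtree of $c_v$. Fix $v$ in tier $j$ and an index $i$. Condition on the protocol's bits, the earlier phases, the choices in lower tiers, and the set $Y$ of the active UE with index $i$. The view and decision of that slot are now fixed. By symmetry, $c_v$ is still uniform on $Y$. The slot is thus a hit with probability at most $1/\ell_j$.

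The total number $Z$ of hits in the phase therefore satisfies

$$\mathbb E[Z]\le\sum_{j=1}^k\frac{n_jB}{\ell_j}=\frac{B}{k^2(k+1)},\qquad\text{so}\qquad\Pr\Big(Z\ge\frac B{k+1}\Big)\le\frac1{k^2}. \tag{10}$$

**Few hits imply no progress.** Fix a new model. In each tier $j\ge1$, only slots belonging to the ancestor $v$ of its home can work on it. If the child of $v$ leading to the home is the center, all slots that do so are hits. Otherwise that child lies in a single block, and at most $\lceil B/g\rceil$ slots can do so. The model therefore receives at most $k\lceil B/g\rceil+Z$ slots.

If $B\le g$, then $k\lceil B/g\rceil=k$. If $B>g$, then $k\lceil B/g\rceil\le B/2$. Since $B\ge k+1$, both quantities are at most $kB/(k+1)$. So when $Z<B/(k+1)$, no new model receives $B$ slots, and $H_r\le H_{r-1}+1$.

In all cases $H_r\le H_{r-1}+k+1$, because a chain of slots within a phase has length at most $k+1$. By (10),

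$$\mathbb E[H_r]\le r\,(1+k\cdot k^{-2})=r(k+1)/k .$$

By averaging over the traces [18], some fixed trace has $\mathbb E[H]\le r(k+1)/k$ and $\mathrm{OPT}\ge r(k+1)$. Letting $r\to\infty$ proves the theorem. ∎

## Appendix E: Proof of Theorem 3

### Part (i)

Let a DC event aggregate once whenever it holds a quorum on a model of the greatest height it knows. Each DC then creates at most one model per height.

Rank models by height and then by creator, and let each slot work on the best model it knows. If the best model preceding $z_t$ was already the best at $z_{t-1}$, then all of $D_t$ worked on it, and $z_t$ aggregates. The best known model therefore strictly improves along any plan. It has height at least $1$ at $z_1$, so $\mathrm{OPT}\le mH$.

Under $\mathcal Q_B$, rank models instead by height and then by the number of slots known to have worked on them. Any slot of $D_t$ sees a rank at least as good as the best at $z_{t-1}$, and adds one to its count. A count of $B$ triggers an aggregation at $z_t$. Each height thus accounts for at most $B$ of the events $z_t$, and $\mathrm{OPT}\le BH$.

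### Part (ii)

We use the conventions of Appendix D. We show that $\rho\ge k+1$ whenever integers $2\le d\le m$ and $k\ge1$ satisfy

$$\frac{k(B+d-1)}{d}+d-1<B. \tag{11}$$

This suffices. For $B\ge2m^2$, take $d=m$ and $k=m-1$. For any $B\ge8$, take $d=\min\{m,\lfloor B/4\rfloor\}$ and $k=\lfloor d/2\rfloor$. The left side of (11) is then at most $7B/8$, and $k+1\ge\min\{m,B\}/8$. For $B<8$, the claim follows from $\rho\ge1$.

We use the following form of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [19].

> *Let $X_1,\dots,X_d$ be closed subsets of the probability simplex in $\mathbb R^d$. If every point $\theta$ of the simplex lies in some $X_i$ with $\theta_i>0$, then the $X_i$ have a common point.*

By rescaling, the same holds on $\Theta=\{\theta\in[0,1]^d:\max_i\theta_i=1\}$.

**A family of phases.** Fix the earlier phases. We define one candidate phase for each $\theta\in\Theta$. Its events are arranged in rows:

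- Row $0$ has $B$ *seed* slots for each of the DCs $1,\dots,d$.
- Rows $1,3,\dots,2k+1$ have one DC event for each of these DCs.
- Rows $2,4,\dots,2k$ have $N=B+d-1$ slots each.

All slots of the phase are at distinct UEs. In row $1$, each DC hears only its own seeds. Give the events of row $1$ the number $0$. Number the later events $1,\dots,n$ in row order, and give event number $s\ge1$ the *radius* $10^{-s}$.

A *wall* is a pair $(i,w)$, representing the hyperplane $\theta_i=w$. We assign a set of walls $W_e$ to each event $e$ outside row $0$. The row-$1$ event of DC $i$ has the single wall $(i,0)$. A later event $e$ with radius $\delta_e$ *creates* the walls $(i,w\pm\delta_e)$, for every wall $(i,w)$ of every event in the preceding row. A DC event also inherits all walls of the previous event of its DC. Put

$$\operatorname{dist}(\theta,e)=\min_{(i,w)\in W_e}|\theta_i-w|.$$

From row $2$ on, an event $e$ hears an event $e'$ of the preceding row exactly when $\operatorname{dist}(\theta,e')>\delta_e$. The order $\prec$ within the phase is generated by hearing and by the order of the events at each DC.

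**Few events are near their walls.** Every wall value has absolute value at most $1/9$. A value created by event number $s\ge1$ is an integer multiple of $10^{-s}$, but not of $10^{-(s-1)}$. Events at different nodes therefore have disjoint sets of walls. This implies the following.

> $(\ast)$ *Among events at distinct nodes with numbers at most $s$, at most $d-1$ satisfy $\operatorname{dist}(\theta,e)\le10^{-s-1}$.*

Indeed, all their wall values are multiples of $10^{-s}$. Each coordinate of $\theta$ is within $10^{-s-1}$ of at most one such value, and a coordinate equal to $1$ is that close to no wall value.

By $(\ast)$, in each of the rows $1,\dots,2k$, all but at most $d-1$ events are heard by the entire next row. Choose one such event in each DC row and $B$ such events in each slot row. Add the seeds of the chosen row-$1$ event and any event of the last row. For every $\theta$, this gives a plan with $k+1$ rounds.

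**Views change only at walls.** We claim that the view of $e$ is locally constant in $\theta$ wherever $\operatorname{dist}(\theta,e)>0$. Views in row $1$ are constant.

For a later event $e$ with $\operatorname{dist}(\theta,e)>0$, we have $|\theta_i-w|\ne\delta_e$ for every wall $(i,w)$ of the preceding row. The set of events that $e$ hears is thus locally constant. Each of these events has positive distance from its own walls. So does the previous event at the same DC, if there is one, because its walls are inherited. The claim follows by induction on the rows.

**Colors.** Color each new model as follows. Take the first current-phase slot $a$ of its quorum, and use the least $i$ such that a seed of DC $i$ equals or precedes $a$. Such an $i$ exists because every non-seed slot hears some DC. The color is determined by the view of any slot that works on the model.

Seeds cannot work on new models. For each of the $kN$ other slots $a$, define $\mathbf v_a(\theta)\in\mathbb R^d$ to be the $i$th unit vector if $a$ works on a new model of color $i$, and zero otherwise. Since the protocol is deterministic, $\mathbf v_a$ is locally constant away from the walls of $a$. Hence

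$$\mathbf V(\theta)=\sum_a\min\big\{1,\ 10^{n+1}\operatorname{dist}(\theta,a)\big\}\,\mathbf v_a(\theta)$$

is continuous on $\Theta$.

If $\theta_i=0$, every event of DC $i$ is at distance zero from its wall $(i,0)$. No slot of the phase then hears DC $i$ or learns of its seeds, so $V_i(\theta)=0$.

**Balancing the work.** The sets $X_i=\{\theta:V_i(\theta)=\max_jV_j(\theta)\}$ are closed and satisfy the KKM hypothesis. If $\mathbf V(\theta)\ne0$, any maximizing index has $\theta_i>0$. If $\mathbf V(\theta)=0$, then $\theta$ lies in every $X_i$.

So there is a point $\theta^*$ at which all coordinates of $\mathbf V$ are equal, and hence at most $kN/d$. By $(\ast)$, at most $d-1$ slots have weight less than $1$ in $\mathbf V(\theta^*)$. Each color is therefore worked on by at most $kN/d+d-1$ slots, which is less than $B$ by (11).

Choose the phase given by $\theta^*$. No new model receives $B$ slots, so $H_r\le H_{r-1}+1$. Repeating the construction gives traces with $H\le r$ and $\mathrm{OPT}\ge r(k+1)$ for every $r$. Thus $\rho\ge k+1$. ∎
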